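# Learning Schema Mappings with One Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A GAV schema mapping describes by conjunctive rules how a target database is populated from a source database. Ten Cate, Dalmau, and Kolaitis showed that such mappings can be learned in polynomial time with membership and equivalence queries. We ask whether this survives when the rules may test that two values are different. The critical case is that of one inequality per rule, where closure under direct products, the basis of the learning algorithm, still holds.

We show that inequalities between exported variables are harmless, and that a single inequality in any other position destroys learnability. Over every source schema with a non-unary relation, mappings consisting of one rule with one inequality are neither efficiently exactly learnable with membership and equivalence queries nor efficiently PAC learnable with membership queries, provided that one-way functions exist. We also prove an unconditional exponential lower bound on the total length of the queries. Both results extend to learning a single equality-generating dependency. Over unary source schemas, efficient exact learning remains possible.

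**Keywords:** Schema mappings, inequalities, equality-generating dependencies, computational learning theory

## 1. INTRODUCTION

A schema mapping states how data over a source schema is to be translated into data over a target schema. When only executable code for the translation is available, recovering the mapping is a learning problem. Ten Cate, Dalmau, and Kolaitis [18] proved that Global-As-View (GAV) schema mappings are efficiently exactly learnable with membership and equivalence queries, in the sense of Angluin [1]. Their algorithm takes the direct product of two examples and uses membership queries to shrink it. The same idea underlies later positive results [19, 20].

GAV constraints can test values for equality but not for difference. They cannot express, for instance,

$$\mathit{Wrote}(x,p)\wedge \mathit{Wrote}(y,p)\wedge x\neq y\ \to\ \mathit{HasCoauthor}(x).$$

Inequalities also arise within the theory of schema mappings, where they are needed to express inverses [7]. It is therefore natural to ask *which inequalities can be added to GAV constraints without losing efficient learnability*. We have not found this question in the literature.

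There is good reason to expect that one inequality per constraint is safe. Several inequalities can detect that an instance has more than two values, and so can make products useless. One inequality cannot: the instances on which such a constraint never fires are the models of a Horn sentence, and they are closed under products. For certain answers in data exchange, one inequality per conjunctive query is indeed tractable [6], while two are not [16].

We show that for learning the dividing line lies elsewhere. Call a variable *exported* if it occurs on the right-hand side of its constraint. Our first result is a modest extension of [18].

**THEOREM A.** *For all schemas $\mathbf S$ and $\mathbf T$, GAV schema mappings with inequalities between exported variables are efficiently exactly learnable with membership and equivalence queries.*

Our main result is that no other inequality can be allowed. Let $\mathrm{GAV}^{\neq}(\mathbf S,\mathbf T)$ be the class of GAV schema mappings with inequalities, and let $\mathrm{GAV}^{\neq}_d(\mathbf S,\mathbf T)$ be the subclass with at most $d$ inequalities per constraint. Call a mapping *elementary* if it consists of one constraint with one inequality, between an exported and a non-exported variable. The example above is elementary.

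**THEOREM B.** *Let $\mathbf S,\mathbf T$ be schemas and let $d\ge1$.*

1. *Suppose that $\mathbf S$ has a relation of arity at least two and that one-way functions exist. Then $\mathrm{GAV}^{\neq}_d(\mathbf S,\mathbf T)$ is neither efficiently exactly learnable with membership and equivalence queries nor efficiently PAC learnable with membership queries. This holds even if the goal is known to be elementary. It also holds if the hypotheses come from an arbitrary polynomial-time evaluable class.*
2. *If all relations of $\mathbf S$ are unary, then $\mathrm{GAV}^{\neq}_d(\mathbf S,\mathbf T)$ and $\mathrm{GAV}^{\neq}(\mathbf S,\mathbf T)$ are efficiently exactly learnable with membership and equivalence queries.*

The same construction gives a lower bound that needs no assumption and permits unbounded computation.

**THEOREM C.** *Suppose that $\mathbf S$ has a relation of arity at least two. There is a constant $c>0$ such that the following holds for all large $s$. Every algorithm that exactly learns the elementary mappings of size at most $s$, using membership queries and hypotheses from $\mathrm{GAV}^{\neq}(\mathbf S,\mathbf T)$, has a run in which its queries and output have total length greater than $2^{s^c}$. Each counterexample in this run has size polynomial in $s$, or is no larger than a constraint of the hypothesis it refutes.*

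The algorithm of [18] never proposes a constraint larger than the goal. By Theorem C, no efficient learner for elementary mappings can keep its constraints even polynomial in the size of the goal. Both lower bounds also hold when the inequality joins two non-exported variables, and for single equality-generating dependencies (Section 6).

The proofs hide a Boolean circuit $f$ in one constraint. An input $w$ is represented by a two-element instance $B_w$, on which the constraint fires exactly when $f(w)=1$. The difficulty is that the learner may ask about any instance, including products and their subinstances. We construct a *random* constraint whose variables are sets of inputs. With overwhelming probability, it fires on a given small instance only if that instance contains some $B_w$ with $f(w)=1$, or contains a defect that has nothing to do with $f$. Thus $B_w\times B_{w'}$ makes the constraint fire when $f(w)=f(w')=1$, but shrinking this product only gives back one of its factors.

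## 2. PRELIMINARIES

### 2.1 Schema mappings with inequalities

We use the terminology of [18]. An instance is a finite set of facts, and a homomorphism is a map between active domains that preserves facts. The source schema $\mathbf S$ and the target schema $\mathbf T$ are fixed and nonempty.

A *GAV constraint with inequalities* is a sentence $\forall\mathbf x(\phi\wedge\theta\to\psi)$. Here the *body* $\phi$ is a conjunction of source atoms containing all the variables, $\theta$ is a conjunction of inequalities between variables, and $\psi$ is a target atom. We identify $\phi$ with its canonical instance. The constraint *derives* a fact $F$ from $I$ if some homomorphism $\phi\to I$ satisfies $\theta$ and sends $\psi$ to $F$. It *fires* on $I$ if it derives some fact.

A mapping $\mathcal M$ is a finite set of constraints, and $\mathsf{can\text{-}sol}_{\mathcal M}(I)$ is the set of facts they derive from $I$. A pair $(I,J)$ is a *positive example* if $\mathsf{can\text{-}sol}_{\mathcal M}(I)\subseteq J$, and a *negative example* otherwise.

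### 2.2 Learning models

The learner receives a bound $s$ on the size of the goal mapping. A *membership query* asks for the label of an example. An *equivalence query* proposes a hypothesis. It is answered by "yes", or by an example on which the hypothesis and the goal disagree. An exact learner must output a hypothesis equivalent to the goal. It is *efficient* if, at every moment, its running time is polynomial in $s$ and in the size of the largest counterexample received so far.

A PAC learner [21] receives labeled examples drawn from an unknown distribution. With probability at least $1-\delta$, it must output a hypothesis of error at most $\epsilon$. It is *efficient* if its running time is polynomial in $s$, $1/\epsilon$, $1/\delta$, and the size of the largest example.

A hypothesis class is *polynomial-time evaluable* if the label that a given hypothesis assigns to a given example can be computed in polynomial time. Unless P = NP, our classes of mappings are not of this kind. As [18] points out, cryptographic hardness arguments therefore do not apply to them automatically. Lemma 4.9 deals with this issue.

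We use one result from cryptography.

**THEOREM 2.1** ([9, 11]). *If one-way functions exist, then there are pseudorandom functions. That is, there are functions $f_\kappa:\{0,1\}^n\to\{0,1\}$, for $\kappa\in\{0,1\}^n$, with circuits of size polynomial in $n$, such that no probabilistic polynomial-time oracle algorithm distinguishes $f_\kappa$ for random $\kappa$ from a uniformly random function with non-negligible advantage.*

### 2.3 Related Work

GAV mappings are efficiently PAC learnable with membership queries [19], and c-acyclic conjunctive queries are efficiently exactly learnable with membership queries alone [17]. The lower bounds of [18, 19] concern learners that lack membership queries or that have nothing else. Our learners have membership queries together with counterexamples or random examples.

Propositional Horn formulas are efficiently learnable with membership and equivalence queries [2]. First-order extensions are due to Khardon [14] and to Arias and Khardon [4], who also treat clauses in which all terms are required to be distinct. Their general bounds are exponential in the number of variables per clause. Konev, Lutz, Ozaki, and Wolter [15] prove a query lower bound for learning $\mathcal{EL}$ ontologies from entailments, with ontologies as hypotheses.

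Several of our tools are borrowed. Pseudorandomness was used to rule out the learning of circuits in [9, 21], and reductions that simulate membership queries were developed by Angluin and Kharitonov [3]. The adversary of Theorem C answers according to a fixed concept that has no small representation, as in the certificate method of [12]. Lemma 4.3 uses hashing to isolate one input, in the spirit of [22], and its gate-by-gate reasoning about sets of inputs resembles the fusion method [23]. The encoding by oriented paths is adapted from Bulín, Delić, Jackson, and Niven [5], who refine a construction of Feder and Vardi [8]. The new ingredient is the random constraint of Section 4.2.

## 3. EFFICIENT EXACT LEARNABILITY WITH EXPORTED INEQUALITIES

In this section, all inequalities join exported variables. The *shape* of a target fact consists of its relation symbol and the pattern of equalities among its arguments. There are constantly many shapes.

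**LEMMA 3.1.** *Let $F$ and $F'$ have the same shape, and suppose that a constraint $\gamma$ derives $F$ from $I$.*

1. *If a homomorphism $I\to I'$ sends $F$ to $F'$, then $\gamma$ derives $F'$ from $I'$.*
2. *If $\gamma$ derives $F'$ from $I'$, then it derives $F\times F'$ from $I\times I'$, and this fact has the same shape as $F$.*

PROOF. For (1), compose the homomorphisms. The given map is injective on the arguments of $F$, so the inequalities are preserved. For (2), pair the two homomorphisms. □

Call a pair $(I,F)$ *sound* if the goal derives $F$ from $I$. This is tested by one membership query $(I,J)$, where $J$ consists of all target facts over the active domain of $I$ other than $F$. By deleting facts one at a time, we can shrink a sound pair to a *minimal* sound pair. The instance in a minimal sound pair is the image of a body of the goal, so it has at most $s$ elements.

**THEOREM 3.2.** *Mappings whose inequalities join exported variables are efficiently exactly learnable with membership and equivalence queries.*

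PROOF. We apply the product method of [18] to each shape separately. For each shape, the learner keeps a list of minimal sound pairs. A pair $(I,F)$ contributes to the hypothesis the constraint with body $I$, right-hand side $F$, and inequalities between all distinct arguments of $F$.

By Lemma 3.1(1), the hypothesis derives only facts that the goal derives. Hence from a counterexample $(I,J)$ we can find, by membership queries, a sound pair $(I,F)$ with $F\notin J$, and the hypothesis does not derive $F$ from $I$. Consider the list for the shape of $F$. If the product of $(I,F)$ with some entry is sound, we shrink that product and let the result replace the entry. Otherwise, we shrink $(I,F)$ and append the result.

No goal constraint accounts for two entries of one list. Replacement preserves this property by Lemma 3.1(1), and appending preserves it by Lemma 3.1(2). So each list has at most $s$ entries.

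When an entry is replaced, the projection from the new entry to the old one has a sound image. By minimality, it is surjective on facts. It is not an isomorphism, since otherwise the old entry would map to $(I,F)$, and the hypothesis would have derived $F$. Hence the new entry has more elements than the old one. It follows that there are $O(s^2)$ counterexamples, each of which is processed in polynomial time. □

This proves Theorem A.

## 4. HARDNESS OF LEARNING RESULTS

We first work over an auxiliary schema $\sigma$ that depends on a parameter $n$. Section 4.3 translates the construction to the fixed source schema.

### 4.1 Patterns and visible matches

Let $\Omega=\{0,1\}^n$, and let $q$ be the least prime greater than $2n^3$, so that $q\le4n^3$. A *form* is one of the following functions from $\Omega$ to $\mathbb Z_q=\{0,\dots,q-1\}$:

$$x_j(w)=w_j\quad(1\le j\le n),\qquad \ell_{\alpha,i}(w)=\sum_{j=1}^{i}w_j\alpha^j \bmod q\quad(\alpha\in\mathbb Z_q,\ 0\le i\le n).$$

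We also apply $\ell_{\alpha,i}$ to any binary word of length at least $i$. A *test* is an expression $[\ell=c]$ or $[\ell\ne c]$, where $\ell$ is a form and $c\in\mathbb Z_q$. A test $\lambda$ denotes a subset of $\Omega$, and $\bar\lambda$ is the opposite test. The sets $[\ell=c]$ are the *cells* of $\ell$.

The schema $\sigma$ has a unary symbol $Z$, a ternary symbol $\mathit{Cov}$, and a binary symbol $H_\lambda$ for each test $\lambda$. Its size is polynomial in $n$. Let $\mathcal P$ be the $\sigma$-instance on the subsets of $\Omega$ in which

$$Z(X)\iff X=\emptyset,\qquad \mathit{Cov}(X,Y,Y')\iff X\subseteq Y\cup Y',\qquad H_\lambda(X,Y)\iff X\subseteq Y\cup\lambda .$$

The *frame* is the instance on $\{0,1\}$ that consists of $Z(0)$, all facts $\mathit{Cov}(a,b,b')$ with $a\le\max(b,b')$, and all facts $H_\lambda(a,b)$ with $a\le b$. For every $X\subseteq\Omega$, the map $0\mapsto\emptyset$, $1\mapsto X$ is a homomorphism from the frame to $\mathcal P$.

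A *pattern* is a $\sigma$-instance with two distinguished elements $0$ and $1$, possibly equal, that satisfy the facts of the frame. A pattern $\Pi$ *matches at* an element $z$ of a $\sigma$-instance $K$ if there is a homomorphism $h:\Pi\to K$ with $h(0)=z$ and $h(1)\ne z$. We use the following patterns, in which $u$ is a third element:

- $B_w$, for $w\in\Omega$, is the frame together with the facts $H_\lambda(1,0)$ for all tests $\lambda$ containing $w$.
- $D_0$ is the frame together with $\mathit{Cov}(1,0,0)$.
- $D_\lambda$, for a test $\lambda$, is the frame together with $H_\lambda(1,0)$, $\mathit{Cov}(1,u,u)$, and $H_{\bar\lambda}(u,0)$.

We call $D_0$ and the $D_\lambda$ *defects*. Let $\chi_w$ send $X\subseteq\Omega$ to $1$ if $w\in X$, and to $0$ otherwise. Then $\chi_w$ is a homomorphism $\mathcal P\to B_w$.

**FACT 4.1.** *No defect matches in $B_w$, and neither does $B_{w'}$ for $w'\neq w$. The pattern $B_w$ matches in itself exactly at $0$.*

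PROOF. Because of $Z$, a match must fix $0$, and hence also $1$. The fact $\mathit{Cov}(1,0,0)$ is absent from $B_w$. A match of $D_\lambda$ would send $u$ to $1$ and require $w\in\lambda\cap\bar\lambda$. A match of $B_{w'}$ requires $w\in[x_j=w'_j]$ for all $j$. □

For a function $g:\Omega\to\{0,1\}$, let $\mathrm{Vis}_g(K)$ be the set of elements of $K$ at which a defect matches, or at which some $B_w$ with $g(w)=1$ matches.

**LEMMA 4.2.** *Given an oracle for $g$, the set $\mathrm{Vis}_g(K)$ can be computed in time polynomial in $n$ and $|K|$.*

PROOF. Matches of defects are found by exhaustive search. Suppose that no defect matches at $z$, and that $B_w$ matches at $z$ with $1\mapsto v$. If $w_j=1$, then $H_{[x_j=1]}(v,z)$ holds. If $w_j=0$, then $H_{[x_j\ne1]}(v,z)$ holds. In that case $H_{[x_j=1]}(v,z)$ fails, since otherwise a defect would match with $u\mapsto v$. So each pair $(z,v)$ determines a single candidate $w$. We check this candidate and ask for $g(w)$. □

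### 4.2 Hiding a circuit in one pattern

Let $f$ be a Boolean circuit with $n$ inputs and fan-in at most two. The *basic sets* are the cells, the sets $[\ell<c]$ for forms $\ell$ and $0\le c\le q$, and the sets $[\gamma=1]$ for gates $\gamma$ of $f$. A subset of $\Omega$ has *rank at most $r$* if it is a Boolean combination of at most $r$ basic sets.

For each form $\ell$ and each $t\in\{1,\dots,n\}$, choose a subset $\rho_{\ell,t}\subseteq\mathbb Z_q$ uniformly and independently at random. Let

$$U_{\ell,t}=\{w\in\Omega:\ \ell(w)\in\rho_{\ell,t}\}.$$

Write $\rho$ for the collection of these choices. Define $A_{f,\rho}$ to be the subinstance of $\mathcal P$ induced by the sets of rank at most 3 and the sets $U_{\ell,t}$. Its distinguished elements are $0=\emptyset$ and $1=[f=1]$. This is a pattern of size polynomial in $n$ and $|f|$. Our reductions never have to construct it.

For the next two lemmas, fix a homomorphism $h:A_{f,\rho}\to K$ with $h(\emptyset)=z$, and *assume that no defect matches at $z$*. Call an element $X$ of $A_{f,\rho}$ *null* if $h(X)=z$. Null sets obey two rules.

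**Covering rule.** *An element of $A_{f,\rho}$ that is contained in the union of two null sets is null.* Otherwise $D_0$ would match at $z$.

**Splitting rule.** *Let $X$ have rank at most 2 and let $\ell$ be a form. If $X\cap[\ell=c]$ is null for all $c$, then $X$ is null.* Indeed, the covering rule shows by induction on $c$ that $X\cap[\ell<c]$ is null.

**LEMMA 4.3.** *Suppose that $[f=1]$ is not null and that every form has fewer than $n$ non-null cells. Then some $B_w$ with $f(w)=1$ matches at $z$.*

PROOF. Say that a set $X$ of rank at most 2 *fixes* a word $v\in\{0,1\}^i$ if $X\cap[x_j\ne v_j]$ is null for all $j\le i$. In that case,

$$X\cap[\ell_{\alpha,j}\ne\ell_{\alpha,j}(v)]\ \text{ is null for all }\alpha\text{ and all }j\le i.\tag{1}$$

For $j=0$, this set is empty. The induction step follows from the covering rule and the inclusion

$$[\ell_{\alpha,j}\ne\ell_{\alpha,j}(v)]\ \subseteq\ [\ell_{\alpha,j-1}\ne\ell_{\alpha,j-1}(v)]\cup[x_j\ne v_j].$$

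The value of a gate is likewise determined by the values of its at most two predecessors. Hence, if $i=n$, induction along the circuit gives

$$X\cap[f\ne f(v)]\ \text{ is null.}\tag{2}$$

CLAIM. *For each $i\le n$, there is an $\alpha$ such that every cell of $\ell_{\alpha,i}$ fixes some word of length $i$.*

PROOF OF THE CLAIM. The case $i=0$ is trivial. Suppose that $\ell=\ell_{\alpha,i}$ has the stated property, where $i<n$. For each non-null cell $[\ell=c]$, choose a word $v_c$ that it fixes. For $b\in\{0,1\}$, the set

$$X_{c,b}=[\ell=c]\cap[x_{i+1}=b]$$

then fixes the word $v_cb$, by the covering rule.

Let $W$ be the set of these words $v_cb$, so that $|W|<2n$. Two distinct words in $W$ have the same value under $\ell_{\beta,i+1}$ for at most $n$ values of $\beta$, because the difference is a nonzero polynomial in $\beta$ of degree at most $n$. There are fewer than $2n^2$ pairs of words, and $q>2n^3$. Hence some form $\ell'=\ell_{\beta,i+1}$ is injective on $W$.

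Consider a cell $[\ell'=e]$. Let $v$ be the word in $W$ with $\ell'(v)=e$ if there is one, and any word of length $i+1$ otherwise. We show that the cell fixes $v$. Let $j\le i+1$, and put $Y=[\ell'=e]\cap[x_j\ne v_j]$. By the splitting rule, it suffices to show that each set $Y\cap[\ell=c]$ is null. This is immediate if $[\ell=c]$ is null. Otherwise, for each $b$, there are two cases.

- If $v_cb=v$, then $Y\cap X_{c,b}$ is contained in the null set $X_{c,b}\cap[x_j\ne v_j]$.
- If $v_cb\ne v$, then $\ell'(v_cb)\ne e$. So $Y\cap X_{c,b}$ is contained in $X_{c,b}\cap[\ell'\ne\ell'(v_cb)]$, which is null by (1).

Thus $Y\cap[\ell=c]$, which has rank at most 3, is covered by two null sets. This proves the claim.

Now apply the claim with $i=n$. Since $[f=1]$ is not null, the splitting rule gives a cell $X$ of $\ell_{\alpha,n}$ such that $X\cap[f=1]$ is not null. In particular, $X$ is not null. It fixes some $w\in\Omega$, and $f(w)=1$ by (2).

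Let $\lambda$ be a test containing $w$, and let $\ell$ be its form. Then $X\setminus\lambda\subseteq X\cap[\ell\ne\ell(w)]$. The latter set is null, either by (1) or, if $\ell$ is some $x_j$, by the definition of fixing. So $X\setminus\lambda$ is null. Since $H_\lambda(X,X\setminus\lambda)$ is a fact of $A_{f,\rho}$, the fact $H_\lambda(h(X),z)$ belongs to $K$. The facts of the frame also hold for $z$ and $h(X)$. Hence $B_w$ matches at $z$. □

If some form has many non-null cells, then $K$ must reflect the random choices. For a form $\ell$ and elements $u,z$ of $K$, put

$$\mathrm{tr}_\ell(u,z)=\{c\in\mathbb Z_q:\ H_{[\ell\ne c]}(u,z)\notin K\}.$$

This set does not depend on $\rho$ or $h$.

**LEMMA 4.4.** *Let $\Sigma\subseteq\mathbb Z_q$ be such that no cell $[\ell=c]$ with $c\in\Sigma$ is null. Then, for every $t$,*

$$\rho_{\ell,t}\cap\Sigma=\mathrm{tr}_\ell(h(U_{\ell,t}),z)\cap\Sigma .$$

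PROOF. Write $U=U_{\ell,t}$ and let $c\in\Sigma$. If $c\notin\rho_{\ell,t}$, then $H_{[\ell\ne c]}(U,\emptyset)$ is a fact of $A_{f,\rho}$, so $c\notin\mathrm{tr}_\ell(h(U),z)$.

If $c\in\rho_{\ell,t}$, then the cell $X=[\ell=c]$ satisfies $H_{[\ell=c]}(X,\emptyset)$ and $\mathit{Cov}(X,U,U)$. If $H_{[\ell\ne c]}(h(U),z)$ were in $K$, then $D_{[\ell=c]}$ would match at $z$, with $1\mapsto h(X)$ and $u\mapsto h(U)$. So $c\in\mathrm{tr}_\ell(h(U),z)$. □

Next, we absorb the defects into the same pattern.

**LEMMA 4.5.** *Let $\Pi_1,\dots,\Pi_r$ be patterns, one of which is $D_0$. There is a pattern $\Pi$, of size polynomial in their total size, that matches at an element if and only if some $\Pi_i$ does.*

PROOF. Take disjoint copies of the $\Pi_i$ and identify their elements $0$. Let $1_i$ be the element $1$ of $\Pi_i$. Add new elements $y_1,\dots,y_r$, and put $y_{r+1}=0$. For each $i\le r$, add the frame on $(0,y_i)$ and the fact $\mathit{Cov}(y_i,1_i,y_{i+1})$. The distinguished elements of $\Pi$ are $0$ and $y_1$.

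Suppose that $\Pi_i$ matches at $z$ with $1_i\mapsto v$. By the frame, every relation contains the constant tuple $(z,\dots,z)$, so all the other copies can be sent to $z$. Send $y_1,\dots,y_i$ to $v$ and the remaining $y_j$ to $z$. The added facts are then sent to facts of the frame on $(z,v)$.

Conversely, let $h$ be a match of $\Pi$ at $z$, and let $i$ be the largest index with $h(y_i)\ne z$. If $h(1_i)\ne z$, then $\Pi_i$ matches at $z$. Otherwise $D_0$ does. □

Let $A^+_{f,\rho}$ be the pattern that Lemma 4.5 produces from $A_{f,\rho}$ and all the defects.

**PROPOSITION 4.6.** *Let $n$ be sufficiently large, and let $K$ be a fixed $\sigma$-instance with at most $2^{n/2}$ elements. With probability at least $1-2^{-2n}$ over $\rho$, the set of elements at which $A^+_{f,\rho}$ matches is exactly $\mathrm{Vis}_f(K)$.*

PROOF. If $f(w)=1$, then composing $\chi_w$ with a match of $B_w$ gives a match of $A_{f,\rho}$. Hence, for every $\rho$, the pattern $A^+_{f,\rho}$ matches at all elements of $\mathrm{Vis}_f(K)$.

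Suppose that it also matches at some $z\notin\mathrm{Vis}_f(K)$. Then no defect matches at $z$, so $A_{f,\rho}$ does. By Lemma 4.3, some form $\ell$ has $n$ non-null cells, indexed by a set $\Sigma$. By Lemma 4.4, each of the $n$ sets $\rho_{\ell,t}\cap\Sigma$ belongs to the family

$$\{\mathrm{tr}_\ell(u,z)\cap\Sigma:\ u\text{ an element of }K\}.$$

For fixed $z$, $\ell$, and $\Sigma$, this family is independent of $\rho$ and contains at most $2^{n/2}$ of the $2^n$ subsets of $\Sigma$. The event therefore has probability at most $2^{-n^2/2}$. There are $2^{O(n\log n)}$ triples $(z,\ell,\Sigma)$, and the union bound completes the proof. □

### 4.3 Reduction to one relation

Let $R$ be a relation of $\mathbf S$ of arity at least two, and let $T$ be a relation of $\mathbf T$. We regard a fact $R(a,b,\dots,b)$ as an edge $a\to b$. In this way, digraphs are source instances.

Number the pairs $(V,i)$, where $V$ is a symbol of $\sigma$ and $i$ is one of its positions, from $1$ to $m$. Put $L=m+2$. For $P\subseteq[m]$, let $Q_P$ be obtained from the directed path $p_0\to\cdots\to p_L$ as follows. For each $j\in[m]\setminus P$, replace the edge $p_j\to p_{j+1}$ by the zigzag

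$$p_j\to a_j\leftarrow b_j\to p_{j+1}.$$

A digraph is *leveled* if its vertices carry levels in $\{0,\dots,L\}$ and every edge goes up by exactly one level. We level $Q_P$ by placing $p_j$ and $b_j$ at level $j$, and $a_j$ at level $j+1$. For a leveled digraph $G$, let $N(G)$ be the set of $j\in[m]$ such that $G$ has a directed path from level $j-1$ to level $j+2$. Observe that $N(Q_P)=P$.

**LEMMA 4.7** (cf. [5]). *A leveled digraph $G$ without isolated vertices has a level-preserving homomorphism to $Q_P$ if and only if $N(G)\subseteq P$.*

PROOF. Necessity is clear. For sufficiency, consider each $j\in[m]\setminus P$. Send the vertices of level $j$ with no incoming edge to $b_j$, and the vertices of level $j+1$ with no outgoing edge to $a_j$. Send every other vertex of level $i$ to $p_i$.

An edge can fail to be preserved only if it is sent to $(p_j,p_{j+1})$ with $j\in[m]\setminus P$. Its tail would then have an incoming edge and its head an outgoing edge. This would give $j\in N(G)$. □

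The *gadget* for a $\sigma$-fact $V(e_1,\dots,e_r)$ consists of a fresh vertex $t$ and, for each $i$, a fresh copy of $Q_{\{(V,i)\}}$ from $t$ to $e_i$. For a source instance $I$, let $\Gamma(I)$ consist of those $\sigma$-facts over the active domain of $I$ whose gadget maps to $I$ with the $e_i$ fixed. Since homomorphisms from paths are found by dynamic programming, $\Gamma(I)$ is computable in polynomial time. A homomorphism $I\to I'$ induces a homomorphism $\Gamma(I)\to\Gamma(I')$.

Let $\phi_{f,\rho}$ be the result of replacing every fact of $A^+_{f,\rho}$ by its gadget. Name the distinguished elements $0$ and $1$ as the variables $x$ and $y$. Our goal mapping $\mathcal M_{f,\rho}$ is the elementary mapping

$$\phi_{f,\rho}\wedge x\ne y\ \to\ T(x,\dots,x).$$

Its size is polynomial in $n$ and $|f|$. It derives $T(z,\dots,z)$ from $I$ exactly when $A^+_{f,\rho}$ matches at $z$ in $\Gamma(I)$.

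We now encode $B_w$. Its *nodes* are its facts, together with an extra node $\bot$. For a node $t$ and $a\in\{0,1\}$, put

$$P(V(e_1,\dots,e_r),a)=\{(V,i):e_i=a\},\qquad P(\bot,a)=\emptyset .$$

The source instance $I_w$ has, for every node $t$ and every $a\in\{0,1\}$, a fresh copy of $Q_{P(t,a)}$ from $t$ to $a$. It is a leveled digraph, with the nodes at level $0$ and the elements $0,1$ at level $L$. It is computable from $w$ in polynomial time.

**LEMMA 4.8.** $\Gamma(I_w)=B_w$.

PROOF. A homomorphism from $Q_{\{j\}}$ to $I_w$ preserves levels, because the path spans all of them. The interior of the path is connected and avoids levels $0$ and $L$. So the image lies in a single copy of some $Q_{P(t,a)}$. By Lemma 4.7, such a homomorphism exists exactly when $j\in P(t,a)$. Thus the gadget for a $\sigma$-fact maps to $I_w$ exactly when that fact is a node. □

Although $I_w$ can simulate circuits, hypotheses are easy to evaluate on it. We use a standard fact [13]: if all constraints of a constraint satisfaction instance are closed under one semilattice operation, then arc consistency decides the instance in polynomial time.

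**LEMMA 4.9.** *Fix $d$. Given $w$ and a constraint with at most $d$ inequalities, one can decide in polynomial time whether the constraint fires on $I_w$.*

PROOF. The constraint does not fire if its body uses a relation other than $R$. Otherwise, identify the variables in all positions but the first of each atom, so that the body becomes a digraph $G$. Try all values for the at most $2d$ variables that occur in inequalities, keeping those that satisfy the inequalities. It remains to decide whether these prescribed values extend to a homomorphism $G\to I_w$.

We may treat the components of $G$ separately, so assume that $G$ is connected. It has at most $L+1$ levelings, and we try each one that agrees with the prescribed values.

A *block* is a connected component of the part of $G$ on levels $1,\dots,L-1$. For a block $C$, let $C^+$ be $C$ together with its edges to levels $0$ and $L$. Let $\Delta_C$ be the set of pairs $(t,a)$ such that $C^+$ maps to the path from $t$ to $a$, respecting levels and prescribed values. The edge relation of an oriented path is closed under minimum with respect to the order along the path (cf. [10]). So $\Delta_C$ is computable in polynomial time.

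The required homomorphism exists if and only if we can choose $(t_C,a_C)\in\Delta_C$ for every block $C$ in such a way that:

- blocks adjacent to a common vertex of level $0$ receive the same $t$;
- blocks adjacent to a common vertex of level $L$ receive the same $a$.

Every relation of $B_w$ is closed under coordinatewise maximum. Define $t\vee t'$ to be this maximum if $t$ and $t'$ are facts with the same symbol, and $\bot$ otherwise. Together with the maximum on $\{0,1\}$, this gives a semilattice operation on pairs $(t,a)$. It satisfies

$$P(t\vee t',\,a\vee a')\supseteq P(t,a)\cap P(t',a').$$

The two equality conditions are closed under this operation, and so is each $\Delta_C$. Indeed, if a vertex of $C$ has a prescribed value, then $|\Delta_C|\le1$. Otherwise, by Lemma 4.7, $\Delta_C$ is defined by the condition $N(C^+)\subseteq P(t,a)$, together with any prescribed values for $t$ and $a$. Arc consistency therefore decides whether the choice is possible. □

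For a function $g:\Omega\to\{0,1\}$, define

$$\mathsf{out}_g(I)=\{T(z,\dots,z):\ z\in\mathrm{Vis}_g(\Gamma(I))\}.$$

Say that $\rho$ is *faithful on $I$* if $\mathsf{can\text{-}sol}_{\mathcal M_{f,\rho}}(I)=\mathsf{out}_f(I)$. Fact 4.1, Lemmas 4.2 and 4.8, and Proposition 4.6 yield the following.

**COROLLARY 4.10.** *Let $n$ be sufficiently large.*

1. *$\mathsf{out}_g(I)$ is computable in polynomial time with an oracle for $g$.*
2. *$\mathsf{out}_g(I_w)$ is nonempty if and only if $g(w)=1$.*
3. *For each fixed $I$ with at most $2^{n/2}$ elements, a random $\rho$ is faithful on $I$ with probability at least $1-2^{-2n}$.*

### 4.4 Hardness of efficient learning

We now prove Part 1 of Theorem B.

**THEOREM 4.11.** *Assume that one-way functions exist. Let the hypothesis class be $\mathrm{GAV}^{\neq}_d(\mathbf S,\mathbf T)$ or any polynomial-time evaluable class. Then elementary mappings are neither efficiently exactly learnable with membership and equivalence queries nor efficiently PAC learnable with membership queries.*

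PROOF. Let $f_\kappa$ be as in Theorem 2.1, and let $s$ be a polynomial in $n$ that bounds the size of every $\mathcal M_{f_\kappa,\rho}$. From a learner `alg` we construct a distinguisher with an oracle $g$.

The distinguisher runs `alg` with size bound $s$. It answers a membership query $(I,J)$ by testing whether $\mathsf{out}_g(I)\subseteq J$. The only examples it supplies are the pairs $(I_w,\emptyset)$, labeled positive exactly when $g(w)=0$. These have polynomial size, so a run in which all answers are correct for a goal of size at most $s$ ends within a polynomial number $\tau$ of steps. The distinguisher rejects if `alg` exceeds this bound or produces a malformed hypothesis. By Lemma 4.9, or by assumption, it can evaluate hypotheses on the pairs $(I_w,\emptyset)$.

*Exact learning.* Whenever `alg` proposes or outputs a hypothesis, draw $n$ random strings $w$. If the hypothesis labels all the pairs $(I_w,\emptyset)$ correctly, accept. Otherwise, return a wrongly labeled pair as the counterexample, or reject if the hypothesis was the final output.

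Suppose that $g=f_\kappa$, and fix the coin tosses. The simulation involves polynomially many instances, each of polynomial size, and it does not depend on $\rho$. By Corollary 4.10(3), some $\rho$ is faithful on all of these instances. All answers are then correct for the goal $\mathcal M_{f_\kappa,\rho}$. So, unless the distinguisher accepts earlier, `alg` outputs an equivalent hypothesis within $\tau$ steps, and this hypothesis passes the test. Thus the distinguisher always accepts.

Suppose that $g$ is uniformly random. Except with negligible probability, the strings drawn for each test are distinct and have not been submitted to $g$ before. The hypothesis then passes with probability $2^{-n}$. There are at most $\tau$ tests, so the distinguisher accepts with negligible probability.

*PAC learning.* Run `alg` with $\epsilon=\delta=1/4$, supplying the examples $(I_w,\emptyset)$ for uniformly random $w$. Accept if its output labels one further random example correctly.

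Suppose that $g=f_\kappa$, and choose $\rho$ independently at random. Except with negligible probability, $\rho$ is faithful on all instances of the simulation. In that event, the simulation and the final test coincide with a genuine run and test for $\mathcal M_{f_\kappa,\rho}$ on the same coin tosses. The acceptance probability is therefore at least $9/16-o(1)$. For uniformly random $g$, it is at most $1/2+o(1)$.

In both cases, Theorem 2.1 is contradicted. □

### 4.5 An unconditional lower bound

For Theorem C, we take $f$ to be the constant circuit $1$. The transformation $\mathsf{out}_1$ is hard to tell apart from a small elementary mapping. The next lemma shows that, nevertheless, no small mapping defines it.

**LEMMA 4.12.** *Let $\mathcal H\in\mathrm{GAV}^{\neq}(\mathbf S,\mathbf T)$, and suppose that its constraints have fewer than $2^n$ variables in total, counted separately for each constraint. Then there is an instance $I$ such that exactly one of $\mathsf{can\text{-}sol}_{\mathcal H}(I)$ and $\mathsf{out}_1(I)$ is empty. Moreover, $I$ is either some $I_w$ or a quotient of a body of $\mathcal H$.*

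PROOF. Process each body of $\mathcal H$ as follows, starting with $G$ equal to that body. As long as a defect or some $B_w$ matches in $\Gamma(G)$, with $0\mapsto z$ and $1\mapsto v$, identify $z$ and $v$ in $G$. Each step removes an element, so the process ends. The resulting quotient $G^*$ satisfies $\mathsf{out}_1(G^*)=\emptyset$.

Fewer than $2^n$ steps are made altogether. Hence there is a $w$ such that $B_w$ is used in no step. If $\mathcal H$ derives nothing from $I_w$, take $I=I_w$.

Otherwise, some body has a homomorphism $h$ to $I_w$ that satisfies the inequalities of its constraint. We claim that $h$ factors through every quotient formed from this body. Suppose that it factors through $G$, and that the next step identifies $z$ and $v$ using the pattern $\Pi$. Composition gives a homomorphism $\Pi\to\Gamma(I_w)=B_w$ with $0\mapsto h(z)$ and $1\mapsto h(v)$. By Fact 4.1 and the choice of $w$, this is not a match. So $h(z)=h(v)$, which proves the claim.

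Variables separated by $h$ therefore remain distinct in $G^*$. Thus the constraint fires on $G^*$, and we take $I=G^*$. □

PROOF OF THEOREM C. Given $s$, choose $n=s^{\Omega(1)}$ such that every $\mathcal M_{1,\rho}$ has size at most $s$. The adversary answers membership queries according to $\mathsf{out}_1$. It answers each equivalence query with the pair $(I,\emptyset)$ provided by Lemma 4.12. It continues in this way as long as the total length of the learner's queries and output is at most $2^{n/2}$. If the learner halts within this budget, we apply Lemma 4.12 to its output as well.

At most $2^{n/2}$ instances occur, each with at most $2^{n/2}$ elements, and none of them depends on $\rho$. By Corollary 4.10(3), some $\rho$ is faithful on all of them. All answers are then correct for the goal $\mathcal M_{1,\rho}$, and any output produced within the budget is wrong. So a correct learner exceeds the budget. The bound on the counterexamples is given by Lemma 4.12. □

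## 5. UNARY SOURCE SCHEMAS

The lower bounds require a non-unary source relation. The next result is Part 2 of Theorem B.

**THEOREM 5.1.** *If all relations of $\mathbf S$ are unary, then $\mathrm{GAV}^{\neq}_d(\mathbf S,\mathbf T)$ and $\mathrm{GAV}^{\neq}(\mathbf S,\mathbf T)$ are efficiently exactly learnable with membership and equivalence queries.*

PROOF. First fix $d$. Consider the variables of a constraint that are not exported and occur in no inequality. Two of them can be identified if they occur in the same relations. The number of other variables is bounded. Hence there are only finitely many mappings up to equivalence, and the learner can propose each in turn.

For $\mathrm{GAV}^{\neq}(\mathbf S,\mathbf T)$, start with the empty hypothesis. From each counterexample, obtain a minimal sound pair $(I,F)$ as in Section 3. Add the constraint with body $I$, right-hand side $F$, and inequalities between all distinct variables. The goal implies this constraint, since derivations are preserved by injective homomorphisms. Each new pair has at most $s$ elements and is not isomorphic to an earlier one.

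Up to isomorphism, such a pair is determined by the shape of $F$, the relations containing each argument of $F$, and the number of other elements lying in exactly each subset of the relations. So there are only $s^{O(1)}$ rounds. □

## 6. VARIATIONS

### 6.1 Inequalities between non-exported variables

**COROLLARY 6.1.** *Theorems B(1) and C also hold for goals consisting of one constraint whose only inequality joins two non-exported variables.*

PROOF. Use the constraint

$$\phi_{f,\rho}\wedge R(u,v,\dots,v)\wedge x\ne y\ \to\ T(u,\dots,u),$$

where $u$ and $v$ are fresh. Redefine $\mathsf{out}_g(I)$ to be empty if $\mathrm{Vis}_g(\Gamma(I))$ is empty. Otherwise, let it consist of the facts $T(a,\dots,a)$ such that $a$ has an outgoing edge. Corollary 4.10 continues to hold, and $\mathsf{out}_g(I)$ is empty on the same instances as before. Sections 4.4 and 4.5 use no other property of $\mathsf{out}_g$. □

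### 6.2 Equality-generating dependencies

An *equality-generating dependency* (egd) is a sentence $\forall\mathbf x(\phi\to x=y)$, where $\phi$ is a conjunction of atoms. Egds generalize keys and functional dependencies. For learning egds, an example is an instance, labeled by whether it satisfies the goal.

**COROLLARY 6.2.** *Over every schema with a relation of arity at least two, the lower bounds of Theorems B(1) and C hold for learning a single egd, with finite sets of egds as hypotheses.*

PROOF. An instance violates $\phi\to x=y$ exactly when a constraint with left-hand side $\phi\wedge x\ne y$ fires on it. Take the goal $\phi_{f,\rho}\to x=y$, and read an example $I$ as the pair $(I,\emptyset)$. All examples supplied in Sections 4.4 and 4.5 have this form, so both proofs apply. □

## 7. CONCLUDING REMARKS

We have determined where inequalities can be placed in GAV constraints without losing efficient learnability. Any number of them may join exported variables. Over a non-unary source schema, one inequality involving a non-exported variable lets a single constraint conceal an arbitrary circuit. In particular, closure of the models under direct products does not suffice for learning database constraints with queries.

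One combination is not covered by our lower bounds. Theorem B bounds the number of inequalities in each hypothesis constraint, or else requires polynomial-time evaluability. Theorem C allows arbitrary inequalities, but its counterexamples may grow with the hypotheses. We do not know whether a learner could gain by using both unboundedly many inequalities and constraints that grow with the counterexamples. We also leave open whether elementary mappings with c-acyclic bodies are efficiently learnable.
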